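# Sociopathy Among Jointly Correct Rules: A Square-Root Threshold for Rules of Fixed Strength

Claude

*Autonomous unpublished manuscript*

## Abstract

Wilkins and Ma call a knowledge base *sociopathic* when its rules are individually correct and yet some subset of them diagnoses better than the whole. This paper determines how far the word "individually" can be strengthened. We consider one hypothesis, $n$ findings, rules that each test one finding, Mycin's combination function with threshold zero, and an error that weights the two classes equally. A knowledge base is *$k$-correct* if, given the values of any $k$ or fewer findings, it computes exactly the certainty factor found in the training instances.

Let every rule have certainty factor $\pm c$, for a fixed rational $c\in(0,1)$. We show that the largest reduction in error obtainable by deleting rules from a $k$-correct knowledge base is $1-\Theta(k/\sqrt n)$ for $2\le k\le\sqrt n$, and $\exp(-\Theta(k^2/n))$ for $\sqrt n\le k\le n-2$. When $k=o(\sqrt n)$, such a knowledge base can misdiagnose almost every instance while 90% of its rules diagnose almost every instance correctly. The exponential upper bound extends to probabilistic rules of unequal strengths bounded away from zero. It fails if arbitrarily weak rules are allowed.

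## 1 Introduction

A rule-based system that reasons under uncertainty combines pieces of evidence whose strengths were assessed separately. Wilkins and Ma (1989) distinguish three reasons why it may err: a rule is wrong, a rule is missing, or good rules interact badly. They show that the third can occur even when every certainty factor is computed from the training instances, and they propose rule deletion as the remedy.

Their notion of correctness examines one rule at a time. A knowledge engineer worried about interactions could also check the system's conclusions on all pairs of findings, then on all triples, and so on. Checking all $n$ findings together excludes sociopathy, because the system then computes the true likelihood ratio of every instance. We ask how early the checks begin to give protection. For rules of fixed strength, we show that (a) exact correctness on all groups of $o(\sqrt n)$ findings is compatible with almost total failure, (b) correctness on groups much larger than $\sqrt n$ leaves almost nothing for deletion to gain, and (c) the rates on both sides are tight. The bounds concern the best subset of rules, so they do not depend on computational resources.

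Section 2 defines joint correctness and states the main theorem. Section 3 constructs the sociopathic knowledge bases and gives a small example. Section 4 proves the matching limits, and section 5 discusses earlier work.

We use the following terminology. A *library* is a finite multiset of instances $x=(x_1,\dots,x_n)$, where $x_j$ is the value of *finding* $j$. Each instance is positive or negative for a hypothesis $H$, and both classes are nonempty. The empirical distributions of the classes are $P_+$ and $P_-$, with expectations $\mathbb E_+$ and $\mathbb E_-$. A rule has the form

$$\text{conclude}(H,CF)\ \text{:-}\ \text{finding}(j,v),\qquad 0<|CF|<1,$$

and its *strength* is $|CF|$. There is at most one rule for each pair $(j,v)$. A finding *fires* on an instance if its value has a rule, and is *silent* otherwise.

## 2 Joint Correctness and Rule Interactions

Certainty factors correspond to likelihood ratios $\lambda$ through

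$$CF=1-1/\lambda\quad(\lambda\ge1),\qquad CF=\lambda-1\quad(\lambda\le1).\tag{1}$$

The function $G$ of Wilkins and Ma gives evidence $E$ the certainty factor corresponding to $P_+(E)/P_-(E)$. Under (1), Mycin's combination function multiplies likelihood ratios (Heckerman, 1986).

Let $\lambda_j(v)$ be the ratio corresponding to the rule for $(j,v)$, or $1$ if there is no such rule. For a set $T$ of findings, put $\Lambda(x_T)=\prod_{j\in T}\lambda_j(x_j)$. We write $\Lambda$ for the product over all findings. The knowledge base $R$ diagnoses an instance as positive when its combined certainty factor exceeds $0$, that is, when $\Lambda>1$. A subset of $R$ does the same with its own rules. The error of a diagnostic procedure $D$ is

$$z(D)=\tfrac12P_+(D\text{ says negative})+\tfrac12P_-(D\text{ says positive}).$$

This is the objective of Wilkins and Ma, with bias constants that weight the classes equally. The *harm* of $R$ is $z(R)-\min_{S\subseteq R}z(S)$.

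**Definition 1 ($k$-Correct Knowledge Base)** *A knowledge base is $k$-correct for a library if, for every set $T$ of at most $k$ findings and every assignment $x_T$,*

$$P_+(x_T)=\Lambda(x_T)\,P_-(x_T).\tag{2}$$

Thus, for every conjunction of at most $k$ findings that occurs in the library, the system returns the certainty factor that $G$ assigns to it. For $k=1$, every rule has its correct certainty factor and every value without a rule is uninformative. No single-finding rule is wrong or missing, so positive harm is sociopathy caused by interactions.

Silent values must be included in (2). To see why, take conditionally independent findings with one rule each, firing with probability $1/2$ on positive instances and $(1-c)/2$ on negative ones. Every conjunction of premises receives its correct certainty factor. Yet the error tends to $1/2$ as $n$ grows, while a single rule has error $1/2-c/4$. That defect comes from missing rules, and Definition 1 excludes it.

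Let $W_c(n,k)$ be the supremum of the harm over all libraries with $n$ findings and all $k$-correct knowledge bases whose rules have certainty factors $\pm c$.

**Theorem 1** *For each rational $c\in(0,1)$ there are constants $\gamma,C>0$ such that*

$$\frac{\gamma k}{\sqrt n}\le 1-W_c(n,k)\le\frac{Ck}{\sqrt n}\qquad(2\le k\le\sqrt n),$$

$$e^{-Ck^2/n}\le W_c(n,k)\le e^{-\gamma k^2/n}\qquad(\sqrt n\le k\le n-2).$$

The proof occupies sections 3 and 4. Certainty factors computed from a finite library are always rational. Constants below depend only on $c$ unless stated otherwise, and may change between statements.

## 3 Constructing Sociopathic Knowledge Bases

Fix a rational $c\in(0,1)$, and put $\rho=1/(2-c)$ and $\lambda=\rho/(1-\rho)=1/(1-c)$. Findings take the values *high*, *low* and *normal*. The value high has a rule with certainty factor $c$, the value low has one with certainty factor $-c$, and normal is silent. The diagnosis is positive exactly when highs outnumber lows. Adding certainty factors, as in the worked example of Wilkins and Ma, gives the same diagnoses.

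### 3.1 Vote formulation

We describe an instance by a vector in $\{\mathsf r,\mathsf w,0\}^n$, according as each finding casts a right vote, a wrong vote or no vote.

For a set $U$ of findings, consider the distribution in which exactly the findings in $U$ vote, each being right independently with probability $\rho$. A nonnegative combination of such distributions is an *honest* measure. For signed measures, write $\mu\equiv_k\mu'$ if their marginals agree on every set of at most $k$ coordinates. A probability distribution is *$k$-honest* if it is $\equiv_k$ to an honest measure. A product of $k$-honest distributions on disjoint sets of findings is $k$-honest.

**Lemma 1** *Every $k$-honest distribution with rational probabilities is the distribution of votes, in both classes, of a library for which the above rules are $k$-correct.*

**Proof:** Clear denominators to obtain a multiset of vote vectors. From each vector make a positive instance by reading $\mathsf r,\mathsf w,0$ as high, low, normal. Make a negative instance by reading them as low, high, normal.

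Suppose that $|T|\le k$ and that $x_T$ has $a$ highs and $b$ lows. Let $\pi$ be the probability that exactly those $a+b$ members of $T$ vote. Then $P_+(x_T)=\pi\rho^a(1-\rho)^b$ and $P_-(x_T)=\pi(1-\rho)^a\rho^b$. Since $\Lambda(x_T)=\lambda^{a-b}$, equation (2) holds. $\square$

### 3.2 A knowledge base that is almost always wrong

We first build a group of findings that almost always casts a single wrong vote. Rare instances with many votes will cancel the effect of that vote on every marginal of order $k$. The cancellation uses the following formula, proved in Appendix 1. For an integer $t$, write $s(t)=t(t-1)\ge0$.

**Lemma 2** *For integers $k,h\ge1$ there are rational numbers $\alpha(t)$, $t\in\mathbb Z$, such that*

$$\sum_t\alpha(t)f(t)=f(1)-f(0)$$

*for every polynomial $f$ of degree at most $2k$. Whenever $\alpha(t)\ne0$, we have $h^2<s(t)<16h^2k^2$ and $|\alpha(t)|\le4/s(t)$.*

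**Lemma 3** *There is a constant $C$ such that, for $k\ge1$ and $n\ge C^2k^2$, there are rational $k$-honest distributions $Q_{\mathsf r}$ and $Q_{\mathsf w}$ on $n$ findings with the following property. With probability at least $1-Ck/\sqrt n$, exactly one vote is cast, and it is right under $Q_{\mathsf r}$ and wrong under $Q_{\mathsf w}$.*

**Proof:** Write $\rho=p/q$ with integers $0<p<q$. Put $h=\lfloor\sqrt{n/(32q)}/k\rfloor$, which is at least $1$ if $C$ is large. Let $[a,b]$ be the uniform distribution on vectors with $a$ right votes and $b$ wrong votes.

1. *Marginals are polynomials.* Under $[a,b]$, a partial assignment with $i$ right votes, $j$ wrong votes and $l$ zeros has probability

$$\frac{(a)_i\,(b)_j\,(n-a-b)_l}{(n)_{i+j+l}},$$

where $(a)_i$ is a falling factorial. For $i+j+l\le k$, this is a polynomial in $(a,b)$ of degree at most $k$.

2. *A family joining the right vote to the wrong vote.* Let $t$ be an integer with $s=s(t)<16h^2k^2$. For $J\in\{s,\dots,2s\}$, set

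$$a=1-t+pJ,\qquad b=t+(q-p)J.\tag{3}$$

Then $a\ge(t-1)^2\ge0$, $b\ge t^2\ge0$, and $a+b=1+qJ\le32qh^2k^2\le n$. Let $\mu_t$ be the average of $[a,b]$ over these $s+1$ values of $J$. In particular, $\mu_0=[1,0]$ and $\mu_1=[0,1]$.

The average of $\binom{J-s}{i}$ is $\binom si/(i+1)$. Hence the average of $J^i$ is a polynomial in $s$ of degree at most $i$. By step 1, every marginal probability of $\mu_t$ of order at most $k$ is a polynomial in $t$ of degree at most $2k$. Lemma 2 gives

$$\sigma:=\sum_t\alpha(t)\mu_t\ \equiv_k\ [0,1]-[1,0].\tag{4}$$

3. *A small honest measure dominates $\sigma$.* The pair $(a,b)$ in (3) determines $J$ and $t$. If $[a,b]$ occurs in $\sigma$, then $J>h^2$, and its coefficient has absolute value at most

$$\frac4{s(s+1)}\le\frac{16}{J^2}.$$

Let $\nu_N$ be the honest distribution with a uniformly random set of $N$ voters. The coefficient of $[N-b,b]$ in $\nu_N$ is $\binom Nb(1-\rho)^b\rho^{N-b}$. By the local de Moivre–Laplace theorem, there is $\kappa>0$, depending only on $\rho$, such that this coefficient is at least $\kappa/\sqrt N$ whenever $N\ge1$, $0\le b\le N$ and $|b-(1-\rho)N|\le\sqrt N$. The terms of $\sigma$ meet this condition. Indeed, for $N=1+qJ$ and $t\notin\{0,1\}$,

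$$|b-(1-\rho)N|=|t-(1-\rho)|\le\max(|t|,|t-1|)\le\sqrt{2s}\le\sqrt N.$$

Therefore the rational honest measure

$$\nu=\sum_{h^2<J\le(n-1)/q}\frac{\lceil16\sqrt{1+qJ}/\kappa\rceil}{J^2}\,\nu_{1+qJ}$$

satisfies $\nu\ge|\sigma|$ pointwise. Its total mass is

$$\|\nu\|=O\Big(\sum_{J>h^2}J^{-3/2}\Big)=O(1/h)=O(k/\sqrt n).$$

4. *The two distributions.* Define

$$Q_{\mathsf w}=\frac{[0,1]+\nu-\rho\sigma}{1+\|\nu\|},\qquad Q_{\mathsf r}=\frac{[1,0]+\nu+(1-\rho)\sigma}{1+\|\nu\|}.$$

By step 3, both $\nu-\rho\sigma$ and $\nu+(1-\rho)\sigma$ are nonnegative. By (4), both numerators are $\equiv_k$ to $\rho[1,0]+(1-\rho)[0,1]+\nu=\nu_1+\nu$, which is honest and has mass $1+\|\nu\|$. So both quotients are $k$-honest probability distributions. The required single vote has probability at least $1/(1+\|\nu\|)\ge1-\|\nu\|$. $\square$

**Theorem 2** *For each rational $c\in(0,1)$ there is a constant $C$ with the following property. For $k\ge1$ and $n\ge C^2k^2$, there are a library with $n$ three-valued findings, a $k$-correct knowledge base $R$ with certainty factors $\pm c$, and a subset $S$ containing at least 90% of its rules, such that*

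$$z(R)\ge1-Ck/\sqrt n,\qquad z(S)\le Ck/\sqrt n.$$

**Proof:** Divide the findings into two groups of size $\lfloor n/20\rfloor$ and a third group containing the rest. Draw the groups independently, using $Q_{\mathsf w}$ on each small group and $Q_{\mathsf r}$ on the large one. Apply Lemma 1, and let $S$ consist of the rules of the large group.

With probability $1-O(k/\sqrt n)$, exactly three votes are cast: a wrong one in each small group and a right one in the large group. On all such instances $R$ is wrong and $S$ is right. $\square$

The rules here may all have strength $0.99$. The subset also respects the minimum size of about 90% used in the experiments of Wilkins and Ma.

### 3.3 Harm beyond the threshold

**Theorem 3** *For each rational $c\in(0,1)$ there is a constant $C$ such that $W_c(n,k)\ge e^{-Ck^2/n}$ whenever $\sqrt n\le k\le n-2$.*

**Proof:** Put $\tau=1-2\sqrt{\rho(1-\rho)}>0$. Fix a positive integer $A$ with $\lambda e^{3A-\tau A^2/2}\le1/4$.

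*Case 1: $k\le n/(2A)$.* Let $y_*=(Ak/n)^2\le1/4$. Let $\pi_y$ be the honest distribution on findings $2,\dots,n$ in which each votes independently with probability $y$. Its marginals of order at most $k$ are polynomials in $y$ of degree at most $k$.

Take the $k+1$ extremal points $y_i$ of the Chebyshev polynomial $T_k$, rescaled to $[y_*,1]$. Let $\ell_i$ be the Lagrange coefficients for evaluation at $0$. Then $\sum_i\ell_i\pi_{y_i}\equiv_k\pi_0$. The signs of the $\ell_i$ alternate, so

$$\sum_i|\ell_i|=T_k\Big(\frac{1+y_*}{1-y_*}\Big)\le\Big(\frac{1+\sqrt{y_*}}{1-\sqrt{y_*}}\Big)^k<e^{3Ak^2/n}.$$

Move the nodes to nearby rational points of $[y_*,1]$ and recompute the $\ell_i$. By continuity the final bound persists.

Write $\delta_{\mathsf r},\delta_{\mathsf w}$ for the point masses on the vote of finding 1, and put $\chi=\rho\delta_{\mathsf r}+(1-\rho)\delta_{\mathsf w}$. The measure

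$$\delta_{\mathsf w}\otimes\pi_0+\sum_i\big(\lambda|\ell_i|\chi-\rho\ell_i(\delta_{\mathsf w}-\delta_{\mathsf r})\big)\otimes\pi_{y_i}$$

is nonnegative, because $\lambda(1-\rho)=\rho$ and $\lambda>1$. It is $\equiv_k$ to the honest measure $\chi\otimes(\pi_0+\lambda\sum_i|\ell_i|\pi_{y_i})$. Divide by its mass $Z=1+\lambda\sum_i|\ell_i|$ and apply Lemma 1.

Now delete both rules of finding 1. On the first term, the error falls from $1$ to $1/2$. On the other terms, the reduced knowledge base errs only if the numbers $a$ of right and $b$ of wrong votes among findings $2,\dots,n$ satisfy $a\le b$. Under $\pi_{y_i}$, this has probability at most

$$\mathbb E\,\lambda^{(b-a)/2}=(1-\tau y_i)^{n-1}\le e^{-\tau A^2k^2/(2n)}.$$

Since $k^2\ge n$, the harm is at least

$$\frac1Z\Big(\frac12-\lambda e^{(3A-\tau A^2/2)k^2/n}\Big)\ge\frac1{4Z}\ge e^{-Ck^2/n}.$$

*Case 2: $k>n/(2A)$.* Let $m$ be the largest even number not exceeding $n$, so $m>k$. The first $m$ findings take only the values high and low. Any remaining finding is constant and has no rule. For a vector with $b$ lows, set

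$$P_+(x)=\rho^{m-b}(1-\rho)^b+(-1)^{b-m/2}(1-\rho)^m,\qquad P_-(x)=(1-\rho)^{m-b}\rho^b.$$

These numbers are rational and nonnegative. The alternating term vanishes when summed over any one of the $m$ findings. Hence they define a library for which the rules are $k$-correct.

Deleting the rules of finding 1 changes the diagnosis only when $b=m/2$ and $x_1$ is low. There it changes from negative to positive, and $P_+(x)-P_-(x)=(1-\rho)^m$. The harm is therefore at least $(1-\rho)^n/2$. This is at least $e^{-Ck^2/n}$, because $k^2/n>n/(4A^2)$. $\square$

### 3.4 Example of a jointly correct sociopathic knowledge base

Table 1 shows the last construction for four findings and $c=1/2$.

| Number of low findings | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| Number of such vectors | 1 | 4 | 6 | 4 | 1 |
| Positive instances per vector | 17 | 7 | 5 | 1 | 2 |
| Negative instances per vector | 1 | 2 | 4 | 8 | 16 |

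Table 1: A library of 81 positive and 81 negative instances for which eight rules with certainty factors $\pm1/2$ are 3-correct.

For example, three specified findings are all high in $17+7=24$ positive instances and $1+2=3$ negative ones. The ratio is $2^3$, as (2) requires. The full knowledge base misdiagnoses 45 instances. Deleting the two rules of one finding repairs 15 diagnoses and spoils 12, leaving 42 errors.

## 4 Limiting Sociopathic Interactions

In this section findings may have any number of values, and rules may have unequal strengths. Let $N_V$ be the number of findings in $V$ that fire. Let $N$ be the total number that fire, and write $\bar U$ for the complement of $U$.

**Lemma 4** *Let the knowledge base be $k$-correct, let $U$ and $V$ be disjoint, and let $g$ be a polynomial with $|U|+\deg g\le k$. Then, for every function $f$,*

$$\mathbb E_+[f(x_U)\,g(N_V)]=\mathbb E_-[\Lambda(x_U)f(x_U)\,g(N_V)].\tag{5}$$

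**Proof:** The function $g(N_V)$ is a linear combination of indicators that all findings in $V'$ are silent, where $V'\subseteq V$ and $|V'|\le\deg g$. For each such indicator, apply (2) to $U\cup V'$ and sum over assignments. Silent values contribute the factor $1$ to $\Lambda$. $\square$

We use two standard polynomials. For $y=n\sin^2\theta$, the function $\sin^2(i\theta)=(1-T_i(1-2y/n))/2$ is a polynomial in $y$ of degree $i$ that vanishes at $0$. Define

$$F_d(y)=\frac{\sin^2(d\theta)}{d^2\sin^2\theta},\qquad\Phi_d(y)=\frac1d\sum_{i=1}^d\sin^2(i\theta).$$

Their degrees are $d-1$ and $d$, with $F_d(0)=1$ and $\Phi_d(0)=0$. Appendix 2 shows that, for $0<y\le n$,

$$0\le F_d(y)\le\min\Big(1,\frac n{d^2y}\Big),\qquad\frac18\min\Big(1,\frac{d^2y}n\Big)\le\Phi_d(y)\le\min\Big(1,\frac{d^2y}n\Big).\tag{6}$$

### 4.1 Accuracy below the threshold

**Theorem 4** *Let $R$ be $k$-correct, where $1\le k\le n$, and let all its rules have strength at least $c>0$.*

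*(a) $1-z(R)\ge\gamma\min(1,k^2/n)$, where $\gamma>0$ depends only on $c$.*

*(b) If all strengths are also at most $c'<1$, and $2\le k\le\sqrt n$, then $1-z(R)\ge\gamma'k/\sqrt n$, where $\gamma'>0$ depends only on $c$ and $c'$.*

**Proof:** We work with the negative instances. Let $\varepsilon=P_-(\Lambda\le1)$, so that $1-z(R)\ge\varepsilon/2$. We may assume $\varepsilon\le1/2$. Put

$$\xi_j=1-\lambda_j(x_j),\qquad X=\sum_j\xi_j,\qquad Y=\sum_j\xi_j^2.$$

Since $\xi_j=0$ when $j$ is silent, $\xi_jg(N)=\xi_jg(1+N_{\overline{\{j\}}})$. Similarly, $\xi_i\xi_jg(N)=\xi_i\xi_jg(2+N_{\overline{\{i,j\}}})$ for $i\ne j$. Expand the factors $\xi$ and apply (5) with $f=1$ to each term. The terms cancel, giving

$$\mathbb E_-[Xg(N)]=0\quad(\deg g\le k-1),\qquad\mathbb E_-[(X^2-Y)g(N)]=0\quad(\deg g\le k-2).\tag{7}$$

Let $\eta>0$ be the minimum of $u-1-\ln u$ over $0<u\le1-c$ and $u\ge1/(1-c)$. A firing finding has $\xi_j\le-\ln\lambda_j(x_j)-\eta$. Thus

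$$\Lambda>1\quad\Longrightarrow\quad N\ge1\ \text{ and }\ X\le-\eta N.\tag{8}$$

*Part (a).* Take $g(y)=\Phi_k(y)/y$. Since $X\le N$, and $X=0$ when $N=0$, we always have $Xg(N)\le1$. By (6), (7) and (8),

$$0\le\varepsilon-(1-\varepsilon)\frac\eta8\min(1,k^2/n).$$

Hence $\varepsilon\ge(\eta/16)\min(1,k^2/n)$.

*Part (b).* Now $|\xi_j|\le B:=1/(1-c')$, so $Y\le B^2N$. Let $d=\lfloor k/2\rfloor$, $M=n/d^2\ge1$ and $g(y)=M\Phi_d(y)/y$. For $N\ge1$, (6) gives $0\le g(N)\le1$ and $1/8\le Ng(N)\le M$. By (8) and the first identity in (7),

$$\mathbb E_-[Xg(N);\,\Lambda\le1]\ge\eta/16.$$

Since $\deg g^2\le k-2$, the second identity gives

$$\begin{aligned}\mathbb E_-[X^2g(N)^2;\,\Lambda\le1]&=\mathbb E_-[Yg(N)^2;\,\Lambda\le1]+\mathbb E_-[(Y-X^2)g(N)^2;\,\Lambda>1]\\&\le\varepsilon B^2M+B^4/(4\eta^2).\end{aligned}$$

Here we used $Y-X^2\le B^2N-\eta^2N^2\le B^4/(4\eta^2)$ when $\Lambda>1$. By Cauchy–Schwarz,

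$$\eta^2/256\le\varepsilon^2B^2M+\varepsilon B^4/(4\eta^2).$$

One of the terms on the right is at least $\eta^2/512$. In either case $\varepsilon$ is at least a constant times $1/\sqrt M$, and $1/\sqrt M\ge k/(3\sqrt n)$. $\square$

### 4.2 Near-optimality above the threshold

The next bound covers rule deletion. It also covers changes to the certainty factors, the threshold and the combination function.

**Theorem 5** *Let $R$ be $k$-correct, where $1\le k\le n$, and let all its rules have strength at least $c>0$. Put $\beta=(1-\sqrt{1-c})^2/2$. If the diagnosis of a procedure $D$ depends only on which rules of $R$ fire, then*

$$z(R)-z(D)\le4\exp\Big(-\frac{\beta^2k^2}{512\,n}\Big).$$

**Proof:** Let $\delta=\beta/4<1/8$ and $m=\lfloor\delta k^2/(64n)\rfloor$. Since $3e^{\beta/2}<4$, it suffices to prove $z(R)-z(D)\le3e^{-\beta m/2}$. We may assume $m\ge1$. Let $F=F_d$ with $d=\lceil\sqrt{n/(\delta m)}\rceil$. Then

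$$0\le F(y)\le\min(1,\delta m/y)\quad(0<y\le n),\qquad4m+4m\deg F\le8\sqrt{nm/\delta}\le k.\tag{9}$$

The second bound justifies each use of Lemma 4 below.

1. *When many rules fire, $R$ is seldom wrong.* Define the polynomial

$$K(y)=m!\prod_{i=1}^m\frac{1-F(y+i)}{y+i}.$$

It has degree at most $m\deg F$ and is nonnegative on $[0,n-m]$. For $m\le N\le n$, put

$$\omega(N)=\binom NmK(N-m)=\prod_{i=1}^m\big(1-F(N-m+i)\big).$$

By (9), $0\le\omega(N)\le1$, and $\omega(N)\ge(1-\delta)^m$ when $N>2m$.

Fix $U$ with $|U|=m$, and let $j\in U$. Abbreviate $\lambda_j(x_j)$ to $\lambda_j$. For every function $f$ of $x_{U\setminus j}$,

$$\mathbb E_+\big[f\,K(N_{\bar U})\,(1/\lambda_j-1)\big]=0,\tag{10}$$

because by Lemma 4 both terms of the difference equal $\mathbb E_-[\Lambda(x_{U\setminus j})\,f\,K(N_{\bar U})]$.

If $j$ fires, then $u=\lambda_j^{-1/2}$ satisfies $(1-u)^2/2\ge\beta$. The identity $u=1+(u^2-1)/2-(1-u)^2/2$ therefore gives

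$$\mathbf 1[j\text{ fires}]\,\lambda_j^{-1/2}\le(1-\beta)\,\mathbf 1[j\text{ fires}]+\tfrac12(1/\lambda_j-1).\tag{11}$$

When $j$ is silent, both sides are zero. For $V\subseteq U$, let

$$a(U,V)=\mathbb E_+\big[\mathbf 1[\text{all of }U\text{ fire}]\,K(N_{\bar U})\,\Lambda(x_V)^{-1/2}\big].$$

By (10) and (11), $a(U,V)\le(1-\beta)\,a(U,V\setminus j)$ for $j\in V$. Iterating and summing over all $U$ of size $m$ gives

$$\sum_Ua(U,U)\le(1-\beta)^m\,\mathbb E_+[\omega(N);\,N\ge m]\le(1-\beta)^m.$$

An instance with $N\ge m$ contributes to the left side $\omega(N)$ times the average of $\Lambda(x_U)^{-1/2}$ over the $m$-subsets of its firing findings. By the arithmetic–geometric mean inequality, that average is at least $\Lambda^{-m/(2N)}$, which is at least $1$ if $\Lambda\le1$. Hence

$$P_+(\Lambda\le1,\ N>2m)\le\Big(\frac{1-\beta}{1-\delta}\Big)^m\le e^{-\beta m/2}.\tag{12}$$

2. *When few rules fire, $\Lambda$ acts almost as the true likelihood ratio.* Let $L=2m$ and

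$$\Psi(y)=F(y)^{2L}\prod_{i=1}^L(1-y/i).$$

Then $\Psi(0)=1$ and $\Psi(1)=\dots=\Psi(L)=0$. For integers $L<y\le n$,

$$|\Psi(y)|\le\Big(\frac{\delta L}{2y}\Big)^{2L}\binom{y-1}L\le\Big(\frac{e\delta^2L}{4y}\Big)^L.$$

Call a partial assignment $x_U$ a *record* if all its values have rules. The record of an instance is its restriction to the findings that fire. For a function $\varphi$ from records to $[0,1]$, define

$$\widetilde\varphi(x)=\sum_{|U|\le L}\mathbf 1[\text{all of }U\text{ fire}]\,\varphi(x_U)\,\Psi(N_{\bar U}).$$

If $N\le L$, then $\widetilde\varphi(x)$ is exactly the value of $\varphi$ on the record of $x$. If $N>L$, there are at most $(eN/L)^L$ nonzero terms. Each has $N_{\bar U}>L\ge|U|$, and hence $N_{\bar U}>N/2$. In that case

$$|\widetilde\varphi(x)|\le\Big(\frac{eN}L\Big)^L\Big(\frac{e\delta^2L}{2N}\Big)^L=\Big(\frac{e^2\delta^2}2\Big)^L\le e^{-L}.$$

Lemma 4, applied term by term, gives $\mathbb E_+\widetilde\varphi=\mathbb E_-\widetilde{\Lambda\varphi}$.

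Let $\mathcal A$ be any set of records on which $\Lambda\le1$, and identify it with the event that the record of the instance lies in it. Its indicator $\varphi$ satisfies $0\le\Lambda\varphi\le\varphi$. Therefore

$$P_+(\mathcal A,\ N\le L)\le\mathbb E_+\widetilde\varphi+e^{-L}=\mathbb E_-\widetilde{\Lambda\varphi}+e^{-L}\le P_-(\mathcal A)+2e^{-L}.\tag{13}$$

3. *Comparison with $D$.* Let $\mathcal A$ be the event that $R$ says negative and $D$ says positive. By (12) and (13),

$$P_+(\mathcal A)-P_-(\mathcal A)\le3e^{-\beta m/2}.$$

Exchanging the classes and inverting every $\lambda_j$ preserves the hypotheses. So the same bound holds for $P_-(\mathcal A')-P_+(\mathcal A')$, where $\mathcal A'$ is the event that $R$ says positive and $D$ says negative. The average of these two differences is $z(R)-z(D)$. $\square$

**Proof of Theorem 1:** The harm of $R$ lies between $0$ and $z(R)$. For $2\le k\le\sqrt n$, Theorem 4(b) gives the lower bound on $1-W_c$. Theorem 2 gives the upper bound when $n\ge C^2k^2$, and otherwise that bound is trivial.

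For $\sqrt n\le k\le n-2$, Theorem 3 gives the lower bound on $W_c$. Theorems 4(a) and 5 give $W_c\le\min(1-\gamma_1,\,4e^{-\gamma_2k^2/n})$ for constants $\gamma_1,\gamma_2>0$. This is at most $e^{-\gamma k^2/n}$ for a sufficiently small $\gamma>0$. $\square$

### 4.3 Weak rules

The induction system used by Wilkins and Ma requires rules to exceed a discrimination threshold. Theorem 5 needs a condition of this kind.

**Theorem 6** *If rules may be arbitrarily weak and findings may have arbitrarily many values, then for every $n\ge2$ and $\varepsilon>0$ there is an $(n-1)$-correct knowledge base on $n$ findings with error at least $1-\varepsilon$. Its harm is at least $1/2-\varepsilon$.*

**Proof:** Draw $u_1,\dots,u_{n-1}$ independently and uniformly from $\{1,\dots,M\}$. Choose $u_n$ to make $\sum_ju_j=-1$, giving a distribution $Q_+$, or to make $\sum_ju_j=1$, giving $Q_-$. Put $\Delta=Q_+-Q_-$.

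Let $\Pi_j$ act on measures by resetting coordinate $j$ to $0$. These operators commute, are idempotent, and do not increase the $\ell_1$ norm. We have $\Pi_n\Delta=0$. For $j<n$ we have $\|\Pi_j\Delta\|_1\le4/M$: given the coordinates other than $j$ and $n$, the two laws of $u_n$ are uniform on intervals of $M$ integers that differ by a shift of $2$.

It follows that $\Delta'=\prod_j(I-\Pi_j)\Delta$ has zero marginal on every $n-1$ coordinates, and that $\|\Delta'-\Delta\|_1\le2^{n+2}/M$. Normalize its positive and negative parts, which have equal mass, to obtain rational distributions $Q'_+$ and $Q'_-$. They agree on every $n-1$ coordinates. Since $Q_+$ and $Q_-$ have disjoint supports, $\|Q'_\pm-Q_\pm\|_1\to0$ as $M\to\infty$.

Draw $u$ from $Q'_+$ or $Q'_-$ according to the class. Finding $j$ is a pair $(u_j,b_j)$, where the bits $b_j$ are independent given $u$ and the class. Fix a small rational $\delta>0$. Let $b_j=1$ have probability $1-\delta$ in the negative class and $(1-\delta)\zeta^{u_j}$ in the positive class. Here $\zeta>1$ is rational and so close to $1$ that all these probabilities lie in $(1-2\delta,1)$.

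Define $\lambda_j(u_j,b_j)$ as the probability of $b_j$ given $u_j$ in the positive class, divided by that in the negative class. Include a rule whenever this ratio differs from $1$. Equation (2) holds for $|T|\le n-1$, because $u_T$ has the same law in both classes.

With probability at least $1-2n\delta$ all bits equal $1$, and then $\Lambda=\zeta^{\sum_ju_j}$. For large $M$ and small $\delta$, a fraction at least $1-\varepsilon$ of each class is therefore misdiagnosed. The empty rule set has error $1/2$. $\square$

## 5 Related Work

Harmful interactions among good rules were identified by Wilkins and Buchanan (1986). Wilkins and Ma (1989) define sociopathy, give an example with individually correct certainty factors, and prove that optimal deletion is NP-hard in their formulation. Later work treats debugging methods (Ma and Wilkins, 1991) and the complexity of rule selection (Kolaitis et al., 2019). We know of no earlier bounds on harm in terms of the order of joint correctness.

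A 1-correct knowledge base is a naive Bayes classifier. Such classifiers can benefit from deleting features (Langley and Sage, 1994) and can be optimal without independence (Domingos and Pazzani, 1997). Definition 1 is Heckerman's (1986) modularity axiom restricted to $k$ findings at a time. For individually correct rules it follows from $k$-wise conditional independence, but it is weaker. In Theorem 2, the events that different findings fire are not independent.

The scale $\sqrt n$ and the exponent $k^2/n$ are familiar from approximate inclusion–exclusion and polynomial approximation (Linial and Nisan, 1990; Kahn et al., 1996; Buhrman et al., 1999; de Wolf, 2008), and from bounded indistinguishability (Bogdanov et al., 2016). This is the closest mathematical work. In probabilistic form it concerns distributions with equal marginals of order $k$, which is the case of (2) with no rules. Here the marginals must differ by prescribed factors, as large as $\lambda^k$, and the same factors determine the diagnosis. The rate below the threshold also differs: it is $k/\sqrt n$, whereas the corresponding rate for unions of events is $k^2/n$.

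Several tools are borrowed. Lemma 3 uses symmetrization (Minsky and Papert, 1969), and restricting a symmetrized bivariate polynomial to a curve is a device used by Aaronson et al. (2020). Lemma 2 is a discrete relative of M. Riesz's interpolation formula for the derivative. The polynomial $F_d$ is the Fejér kernel, and an average like $\Phi_d$ appears in Boyer et al. (1998). In Theorem 5, step 1 combines the subset-averaging proof of tail bounds (Schmidt et al., 1995) with polynomial approximation of reciprocals, also used by Sherstov (2018). Step 2 adapts the known approximation of functions supported on inputs of low weight (de Wolf, 2008; Sherstov, 2018).

## 6 Summary and Conclusion

For rules of a fixed strength, we determined the worst-case harm of a $k$-correct knowledge base throughout $2\le k\le n-2$, up to constants in the rates. Below $k\approx\sqrt n$, a knowledge base can pass every check exactly and still misdiagnose almost every instance. Above that scale, the gain from any other use of the same rules decays exponentially in $k^2/n$. With arbitrarily weak rules and many-valued findings, even correctness on every $n-1$ findings permits almost total failure.

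These are worst-case results for a single hypothesis. The libraries constructed may be very large, and we have not tried to minimize them. It remains to determine how the answer changes when the number of instances is bounded, or when (2) holds only approximately.

## Appendix 1: Calculating $\alpha$

We prove Lemma 2. Put $u=2t-1$, so that $u^2=4s(t)+1$. If $\deg f\le2k$, then $f(t)-f(1-t)$ is odd in $u$. It therefore equals $u\,g(u^2)$ for a polynomial $g$ of degree at most $k-1$, and $g(1)=f(1)-f(0)$.

Choose one of the $h$ odd integers $u_0$ with $2h<u_0<4h$. Let $u_j=u_0+8hj$ for $0\le j<k$, and let $\theta=u_0/(8h)\in(1/4,1/2)$. Lagrange interpolation of $g$ gives

$$f(1)-f(0)=\sum_j\frac{\ell_j}{u_j}\Big(f\big(\tfrac{1+u_j}2\big)-f\big(\tfrac{1-u_j}2\big)\Big),\qquad\ell_j=\prod_{i\ne j}\frac{1-u_i^2}{u_j^2-u_i^2}.\tag{14}$$

The coefficients satisfy

$$|\ell_j|\le\prod_{i\ne j}\frac{(i+\theta)^2}{|i-j|\,(i+j+2\theta)}=\frac2{j+\theta}\cdot\frac{\Gamma(j+2\theta)}{j!\,\Gamma(\theta)^2}\cdot\frac{\Gamma(k+\theta)^2}{\Gamma(k-j)\,\Gamma(k+j+2\theta)}.$$

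The last factor is at most $1$ by the log-convexity of $\Gamma$. The middle factor is also at most $1$. Indeed, $2\theta<1$ and $\Gamma$ decreases to $1$ on $(0,1]$, so

$$\Gamma(j+2\theta)/j!\le\Gamma(2\theta)\le\Gamma(\theta)\le\Gamma(\theta)^2.$$

Thus $|\ell_j|\le2/(j+\theta)=16h/u_j$.

Define $\alpha$ by averaging (14) over the $h$ choices of $u_0$. Different choices use disjoint nodes, so each nonzero coefficient has absolute value at most $16/u_j^2\le4/s(t)$. Finally, $2h+1\le u_j<8hk$ gives $h^2<s(t)<16h^2k^2$. $\square$

## Appendix 2: Bounding $F_d$ and $\Phi_d$

Take $0<\theta\le\pi/2$. The upper bounds in (6) follow from $|\sin(i\theta)|\le\min(1,i\sin\theta)$.

For the lower bound on $\Phi_d$, first suppose $\sin\theta\ge1/d$. Then

$$d\,\Phi_d=\frac{2d+1}4-\frac{\sin((2d+1)\theta)}{4\sin\theta}\ge\frac d4.$$

Otherwise $d\theta\le\pi/2$, so $\sin(i\theta)\ge(2/\pi)\,i\sin\theta$ for $i\le d$. Since $\sum_{i\le d}i^2\ge d^3/3$,

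$$\Phi_d\ge\frac4{3\pi^2}\,d^2\sin^2\theta\ge\frac{d^2y}{8n}.\qquad\square$$
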